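# The sharp safety factor for chain-by-chain survivability guarantees in delayed assembly networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano, Lo Iudice, Olm, and Coraggio characterized the inventories with which a serial supply chain with delays and stock-dependent release survives a demand shock. We determine how far their conditions extend to assembly trees, where a station may need several components. Imposed on every serial chain of the tree, the conditions are necessary but not sufficient: the chains must be sized for a shock that is larger by a safety factor. Consider constant shocks and trees whose chains have at most $n$ stations, at most $m$ of which assemble. We find the least factor that always suffices, up to a relative error that vanishes uniformly in $m$ as $n\to\infty$. It tends to $m+1$ for fixed $m$, and is asymptotic to $(\ln n)/e$ when $m$ is unrestricted. The lower bound uses a common delay and release rate, while the upper bound allows arbitrary ones. With arbitrary rates and delays, no test that sees only the list of chains does asymptotically better. Without external production or initial goods in transit, the worst-case underestimate of the minimum quadratic holding cost is asymptotically the square of the factor.

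## I. Introduction

Most products are assembled from several components, and a shortage of any one of them stops production. The time for which stored inventory can sustain service is therefore a natural measure of resilience, and has been used as such in the automotive industry [2].

Giordano, Lo Iudice, Olm, and Coraggio [1] recently gave necessary and sufficient conditions for a serial chain to withstand a constant demand above its production capacity for a prescribed time. In their model, transportation takes time, and a facility can release material at a rate at most proportional to its stock. They use the conditions as constraints of a quadratic program for the reserves, and leave other topologies open.

The natural extension to an assembly tree is to impose these conditions on every chain from a raw material to the retailer. Several classical results support this approach. Rosling [3] reduced assembly systems with fixed lead times to serial ones. In min-plus linear models, the output is exactly the minimum of the outputs of the individual paths [4]. Stock-dependent release, however, leads outside these classes, to the infinite-server semantics of continuous Petri nets [5]. For fluid timed Petri nets, a correspondence with Markov and semi-Markov decision processes gives the long-run throughput and periodic regimes [6], [7]. Survival instead depends on the transient, and we know of no earlier bound on the error of the chain-by-chain approach in this model.

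This paper makes two contributions. First, we determine that error for constant shocks. Suppose that each chain has at most $n$ stations, of which at most $m$ assemble. We prove that the factor by which the design shock must be inflated is, in the worst case, $(1+o(1))\Gamma(m,n)$ as $n\to\infty$, uniformly in $m$, where

$$
\Gamma(m,n)=(m+1)\,\gamma\!\left(\frac{\ln n}{m+1}\right),\qquad
\gamma(x)=(1-e^{-x})\exp\!\left(-\frac{x}{e^x-1}\right).\tag{1}
$$

In particular, one assembly station in a long line can halve the sustainable demand, and arbitrarily many can divide it by $(1+o(1))(\ln n)/e$, but no more. Second, we derive matching limits for any test based on the chains alone and, without external production or initial goods in transit, for the holding cost of a chain-based design.

Our proofs start from the decision-process viewpoint of [6], [7]. The quantity to be bounded then becomes an adaptivity gap, in the sense familiar from stochastic optimization [8]. Exponential tilting and the constant $1/e$ are classical in first-birth problems [9]. Adding up local front speeds is an idea from time-inhomogeneous branching random walks [10]. The logarithm found here differs from the logarithmic delay of stochastic fork-join queues [11], which grows with the number of parallel branches. Our model is deterministic, and the factor is independent of that number.

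## II. Modeling

An *assembly network* is a finite tree of stations and buffers, directed toward the retailer's buffer, which has index $0$. Station $i$ owns a nonempty set $\mathcal B_i$ of input buffers. It consumes one unit from each of them per unit of output, and ships to exactly one buffer with delay $\tau_i>0$. It is an *assembly station* if $|\mathcal B_i|\ge2$. Each buffer has at most one supplying station. Buffers with none are *external*, and the retailer's buffer is not external.

During a shock of magnitude $\bar d>u_{\max}\ge0$ that starts at time $0$, and until the retailer runs out,

$$
\dot x_b=g_b-f_i\quad(b\in\mathcal B_i),\qquad \dot x_0=g_0-\bar d,\qquad
0\le f_i\le\beta_i\min_{b\in\mathcal B_i}x_b .\tag{2}
$$

Here $\beta_i>0$ is the release rate. The inflow is $g_b(t)=f_j(t-\tau_j)$ if station $j$ supplies $b$, and $g_b(t)=u_b(t)\in[0,u_{\max}]$ if $b$ is external. Thus every input buffer obeys the release constraint of [1]. The initial data are nonnegative inventories and bounded nonnegative flow histories.

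The network *survives* $(\bar d,T)$ if some admissible measurable control keeps $x_0(t)>0$ on $[0,T]$.

A *chain* is the path from an external buffer to the retailer, considered in isolation with its own initial data. It is obtained by deleting every buffer and station off the path. With common $\beta$ and $\tau$, a chain is the serial system of [1].

Let $\mathcal N(m,n)$ be the class of networks in which every chain has at most $n$ stations and contains at most $m$ assembly stations of the network. The *safety factor* $\kappa(m,n)$ is the infimum of the numbers $\kappa\ge1$ such that

$$
\text{every chain survives }(\kappa\bar d,T)\ \Longrightarrow\ \text{the network survives }(\bar d,T)\tag{3}
$$

for all networks in $\mathcal N(m,n)$, all initial data, all $T>0$, and all $\bar d>u_{\max}\ge 0$.

Our goals are (i) to determine $\kappa(m,n)$ and (ii) to find its consequences for the design of reserves. Throughout, $o(1)$ refers to $n\to\infty$ and is uniform in all other data, including $m$.

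## III. Exit time characterization

Section III-A describes the best possible response of a network, and Section III-B explains the origin of (1). Sections III-C and III-D prove the two bounds on the safety factor.

### A. Dynamics of the network with maximum flow rates

For $t\ge0$, set $a_b(t)=x_b(0)+u_{\max}t$ if $b$ is external. If $j$ supplies $b$, set

$$
a_b(t)=x_b(0)+\int_0^{\min\{t,\tau_j\}}f_j(v-\tau_j)\,dv .
$$

In both cases $a_b(t)=0$ for $t<0$. Let $H_j$ be independent exponential random variables with rates $\beta_j$, and denote their joint law by $\mathsf P$. Define $G_b=a_b$ for external buffers and, when $j$ supplies $b$,

$$
G_b(t)=a_b(t)+\mathsf E\,U_j(t-\tau_j-H_j),\qquad U_j=\min_{c\in\mathcal B_j}G_c .\tag{4}
$$

These functions are nonnegative and nondecreasing, and vanish at negative times. Write $y=G_0$. Let $y_P$ be the corresponding function for a chain $P$, and let $\underline y=\min_Py_P$.

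**Proposition 1.** *The network survives $(\bar d,T)$ if and only if $y(t)>\bar dt$ on $[0,T]$. In that case the maximum-flow policy $u_b=u_{\max}$, $f_i=\beta_i\min_{b\in\mathcal B_i}x_b$ achieves survival. Moreover, $y\le\underline y$.*

*Proof.* Let $I_b(t)=x_b(0)+\int_0^tg_b$ and $Y_j(t)=\int_0^tf_j$, both extended by zero to negative times. By (2), $\dot Y_j\le\beta_j(\min_{c\in\mathcal B_j}I_c-Y_j)$. Integrating gives

$$
Y_j(t)\le\mathsf E\min_{c\in\mathcal B_j}I_c(t-H_j).
$$

Also, $I_b(t)=a_b(t)+Y_j(t-\tau_j)$ when $j$ supplies $b$. Induction from the external buffers yields $I_b\le G_b$, with equality under the maximum-flow policy. The first two claims follow from $x_0(t)=I_0(t)-\bar dt$. Replacing each minimum in (4) by the term belonging to $P$ gives $y\le y_P$. ∎

Consequently, for common rates and delays, the inequalities of [1, Theorem 1] with input $u_{\max}$ decide the premise of (3) under the hypotheses of that theorem.

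If the release constraints are removed, so that $H_j=0$, then (4) gives $y=\underline y$. The discrepancy studied below arises only from interchanging minima and expectations.

### B. An extremal problem

Set $\gamma(0)=0$. Differentiation gives $\gamma'(x)=we^{-w}$, where $w=x/(e^x-1)$ decreases from $1$ to $0$. Hence $\gamma$ is increasing and concave, with $\gamma'(0)=1/e$ and $\gamma(\infty)=1$. It follows that $\Gamma$ is nondecreasing in $m$, and

$$
\gamma(\ln n)\le\Gamma(m,n)\le\min\{m+1,(\ln n)/e\}.\tag{5}
$$

For $\lambda,z>0$, let $\ell_\lambda(z)=\lambda^{-1}\ln(\lambda/z)$.

**Lemma 1.** *For $0<A<B$ and an integer $q\ge1$,*

$$
\max_{\lambda^{(1)},\dots,\lambda^{(q)}>0}\ \int_A^B\max_j\ell_{\lambda^{(j)}}(z)\,dz
=q\,\gamma\!\left(\frac{\ln(B/A)}q\right).
$$

*The maximum is attained by numbers that are all at least $eA$, the largest of which exceeds $B$. For any fixed set of numbers, the one maximizing $\ell_\lambda(z)$ is nondecreasing in $z$.*

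*Proof.* Let $\ln I$ be the mean of $\ln z$ on $[A,B]$. Then $\int_A^B\ell_\lambda=(B-A)\lambda^{-1}\ln(\lambda/I)$. This is largest at

$$
\lambda=eI=B(B/A)^{A/(B-A)},
$$

where it equals $\gamma(\ln(B/A))$. Note that $eI\ge eA$ and $eI>B$.

As a function of $\ln z$, $\ell_\lambda$ is affine with slope $-1/\lambda$. This proves the last claim. It also shows that $[A,B]$ splits into at most $q$ intervals, on each of which one function is maximal. The case $q=1$ and concavity of $\gamma$ give the upper bound. Equality is attained by dividing $[A,B]$ geometrically into $q$ intervals and taking the optimal $\lambda$ for each. ∎

### C. Lower bound on the safety factor

Write $\Gamma=\Gamma(m,n)$ and

$$
t_*=\left(1-\frac{2\ln\ln n}{\ln n}\right)\Gamma-\frac1{\ln n}.
$$

By (5), $t_*=(1-o(1))\Gamma$, and $0<t_*\le\ln n$ for large $n$.

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $m\ge0$, $T\ge n$, and $u_{\max}\in[0,1]$. There is a network in $\mathcal N(m,n)$ with a common release rate, a common delay, zero flow histories, and initial inventories $\mathbf x^\circ$, such that*

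$$
\underline y(t)\ge t+\frac1n\quad(0\le t\le T),\qquad y(t_*)\le1+\frac3n .\tag{6}
$$

*Proof.* **Construction.** Apply Lemma 1 with $A=\ln^2n$, $B=n$, and $q=m+1$. Let $\varphi=\max_j\ell_{\lambda^{(j)}}$ for the resulting numbers. For $k=1,\dots,n$, choose $\lambda_k$ among them with $\ell_{\lambda_k}(k)=\varphi(k)$. Then

$$
e\ln^2n\le\lambda_1\le\dots\le\lambda_n,
$$

with at most $m$ strict increases. Put $r_k=\sum_{i=k+1}^n\varphi(i)$. Since $\varphi$ is decreasing and positive on $(0,n]$, concavity of $\gamma$ gives

$$
r_0\ge\int_A^n\varphi=(m+1)\,\gamma\!\left(\frac{\ln n-2\ln\ln n}{m+1}\right)\ge t_*+\frac1{\ln n}.\tag{7}
$$

Arrange $n$ stations in a line, with $\beta=T^{-2}$ and $\tau=n^{-2}$. Station $1$ supplies the retailer, and station $k+1$ supplies an *internal* buffer of station $k$. Station $k$ has an external buffer exactly when $k=n$ or $\lambda_k<\lambda_{k+1}$. This network belongs to $\mathcal N(m,n)$.

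Let $X_k=k!/\beta^k$ for $0\le k\le n$. In $\mathbf x^\circ$, the retailer holds $1+2/n$, the internal buffers are empty, and the external buffer of station $k$, if present, holds $X_k$.

**The chains.** Let $P$ start at station $k$, and set $v=t-k\tau$ for $t\in[0,T]$. If $v\ge1$, then

$$
X_k\,\mathsf P(H_1+\dots+H_k\le v)\ge X_ke^{-\beta v}\frac{(\beta v)^k}{k!}\ge v-\beta v^2\ge v-1 .
$$

The inequality between the two ends is trivial when $v<1$. Hence $y_P(t)\ge1+2/n+v-1\ge t+1/n$.

**The network.** For later use, consider any initial inventories for which the external buffer of station $k$ holds at most $nX_k$. Let $\zeta_k$ be the total stock in the internal buffers of stations $k,\dots,n-1$, and let $C=n+1$. Since $X_k\ge T$ for $k\ge1$, the external buffer of station $k$ satisfies $G_b\le CX_k$ up to time $T$. We claim that

$$
U_k(t)\le\zeta_k+CX_ke^{\lambda_k(t-r_k)}\qquad(t\le T).\tag{8}
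$$

This holds for $k=n$, because $r_n=0$ and $U_n$ vanishes at negative times. Suppose that it holds for $k$. We have

$$
\mathsf P(H_k\le T)\le\frac1T,\qquad \mathsf Ee^{-\lambda_kH_k}\le\frac\beta{\lambda_k},\qquad
\frac{X_k\beta}{\lambda_k}=X_{k-1}e^{-\lambda_k\varphi(k)} .
$$

Using again that $U_k$ vanishes at negative times, we obtain

$$
\mathsf E\,U_k(t-\tau-H_k)\le\frac{\zeta_k}T+CX_{k-1}e^{\lambda_k(t-r_{k-1})}.\tag{9}
$$

For $k\ge2$, the internal buffer of station $k-1$ therefore satisfies $G_b(t)\le\zeta_{k-1}+CX_{k-1}e^{\lambda_k(t-r_{k-1})}$. If $\lambda_{k-1}=\lambda_k$, this proves (8) for $k-1$. Otherwise station $k-1$ has an external buffer, so that also $U_{k-1}\le CX_{k-1}$. Then (8) follows from $\min\{1,e^{\lambda_kz}\}\le e^{\lambda_{k-1}z}$, which holds for all real $z$.

Finally, (9) for $k=1$ and (7) give

$$
y(t_*)\le x_0(0)+\frac{\zeta_1}T+(n+1)n^{-e}\le x_0(0)+\frac{\zeta_1}T+\frac1n .\tag{10}
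$$

For $\mathbf x^\circ$, this is the second inequality in (6). ∎

Each chain passes the test because a large stock pushes material quickly through the stations ahead of it. In the network, every assembly station caps this push at the stock of its own component, and the resulting waiting times accumulate.

The error in the exit time can be arbitrarily large. When $m\ge1$ and $n$ is large, we have $t_*\ge1+3/n$. At demand $1$, the network then fails by time $1+3/n$, although its chains survive until the arbitrarily chosen time $T$.

### D. Upper bound on the safety factor

We now allow arbitrary rates, delays, and initial data. We first represent $y$ by a random walk that moves upstream.

Call a buffer a *head* if it belongs to the retailer or to an assembly station. From a head $b$, there is a unique way upstream until one reaches an external buffer or an assembly station $j$. In the first case, $b$ is *terminal*; this includes the case in which $b$ is itself external. In the second case, the *children* of $b$ are the buffers in $\mathcal B_j$, and the *segment* $S_b$ is the set of stations crossed, including $j$. Distinct segments are disjoint, and a chain contains at most $m$ of them.

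Let $D_b$ and $W_b$ be the sums of $\tau_k$ and $H_k$, respectively, over the stations between $b$ and the retailer, including the owner of $b$. Define

$$
Z_b=\sum_{k\in S_b}H_k,\qquad F_b(s)=\mathsf P(W_b\le s).
$$

Iterating (4) along a segment gives

$$
G_b(t)=R_b(t)+\mathsf E\min_{c\text{ child of }b}G_c\big(t-(D_c-D_b)-Z_b\big).
$$

Here $R_b$ collects the terms $a_{b'}$ encountered on the way. It is nonnegative, nondecreasing, and zero at negative times. For a terminal head, put $R_b=G_b$.

Given $t$, the *walk* starts at the retailer. It moves from each nonterminal head to a child $c$ minimizing $G_c(t-D_c-W_c)$, with ties broken in a fixed order. Whether it visits $b$ depends only on the variables $H_k$ downstream of $b$. Induction therefore gives

$$
y(t)=\mathsf E\sum_{b\text{ visited}}R_b(t-D_b-W_b),\qquad
y_P(s)=\sum_{\text{heads }b\in P}\mathsf E\,R_b(s-D_b-W_b).\tag{11}
$$

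For each segment, choose a function $L_b\ge0$ of $(H_k)_{k\in S_b}$ with $\mathsf EL_b=1$. Define $d\mathsf Q=\prod_bL_b\,d\mathsf P$. Let $\Lambda_b$ be the product of the $L_{b'}$ over the heads $b'$ strictly downstream of $b$.

**Lemma 2.** *Let $0<s\le t$. Let $\mathcal E$ be the event that every head $b$ visited by the walk for time $t$ satisfies*

$$
W_b\le t-s,\qquad\Lambda_bF_b(s)\le1.\tag{12}
$$

*Then $y(t)\ge\mathsf Q(\mathcal E)\,\underline y(s)$.*

*Proof.* Put $\rho_b=R_b(s-D_b)$. By (11), every chain $P$ satisfies $\sum_{b\in P}\rho_bF_b(s)\ge\underline y(s)$.

Let $\mathcal E_b$ be the event that $b$ is visited and satisfies (12). It depends only on variables downstream of $b$, so

$$
F_b(s)\,\mathsf Q(\mathcal E_b)=\mathsf E[\mathbf 1_{\mathcal E_b}\Lambda_bF_b(s)]\le\mathsf P(\mathcal E_b).
$$

The visited heads are always the heads of a chain. Consequently,

$$
y(t)\ge\sum_b\rho_b\mathsf P(\mathcal E_b)
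\ge\mathsf E_{\mathsf Q}\Big[\mathbf 1_{\mathcal E}\sum_{b\text{ visited}}\rho_bF_b(s)\Big]
\ge\mathsf Q(\mathcal E)\,\underline y(s).\qquad∎
$$

The task is thus to accelerate the walk while keeping the likelihood ratio below $1/F_b(s)$. The next two lemmas quantify the available acceleration.

Number the stations of a chain $1,2,\dots$ from the retailer. Let $F_k$ be the distribution function of $H_1+\dots+H_k$, with $F_0=1$ on $[0,\infty)$, and put

$$
\theta_k=F_k'(1)/F_k(1)>0 .
$$

This number depends only on the station, and not on the chain chosen through it. We use the standard facts that convolutions of log-concave densities are log-concave, as are their distribution functions [12].

**Lemma 3.** *Along every chain:*

1. *$F_{k-1}(1)/F_k(1)=1+\theta_k/\beta_k$.*
2. *The sequence $\theta_k$ is nondecreasing, and $F_k(1-\delta)\le e^{-\delta\theta_k}F_k(1)$ for $0<\delta<1$.*
3. *For every $z>0$, $\ \sum_{k:\,\theta_k\le z}(\beta_k+z)^{-1}\le1$.*

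*Proof.* Part 1 follows from $F_k'=\beta_k(F_{k-1}-F_k)$.

Log-concavity gives $F_k'\ge\theta_kF_k$ on $(0,1]$, which proves the inequality in part 2. It also gives

$$
F_{k+1}'(1)=\mathsf EF_k'(1-H_{k+1})\ge\theta_k\,\mathsf EF_k(1-H_{k+1})=\theta_kF_{k+1}(1),
$$

so $\theta_{k+1}\ge\theta_k$.

For part 3, let $k$ be the last index with $\theta_k\le z$; if there is none, the claim is trivial. Let $p=F_k'$. Differentiating the Laplace transform of $p$ shows that

$$
tp(t)=\sum_{i\le k}\int_0^te^{-\beta_iv}p(t-v)\,dv.\tag{13}
$$

Set $\tilde p(v)=p(1-v)/p(1)$ on $[0,1)$, and $\tilde p(v)=0$ for $v\ge1$. This function is log-concave, with $\tilde p(0)=1$ and integral $1/\theta_k$. Therefore $\tilde p(v)-e^{-\theta_kv}$ has integral zero, is nonnegative before some point, and is nonpositive after it. Since $e^{-\beta_iv}$ is decreasing,

$$
\int_0^\infty e^{-\beta_iv}\tilde p(v)\,dv\ge\frac1{\beta_i+\theta_k}.
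$$

Equation (13) at $t=1$ now yields $\sum_{i\le k}(\beta_i+\theta_k)^{-1}\le1$, which implies part 3. ∎

For a segment $S$, define

$$
\Psi_S(\lambda)=\sum_{k\in S}\ln\frac{\beta_k+\lambda}{\beta_k+\theta_k},\qquad
\sigma_S=\max_{\lambda>0}\frac{\Psi_S(\lambda)}\lambda .
$$

The ratio tends to $-\infty$ at $0$, is eventually positive, and tends to $0$ at infinity. Thus the maximum is positive and is attained at some $\lambda_S>\min_{k\in S}\theta_k$. At this point, $\Psi_S'(\lambda_S)=\sigma_S$.

**Lemma 4.** *Let the network belong to $\mathcal N(m,n)$, with $n\ge2$. Every segment has $\sigma_S\le1$. If $S_1,\dots,S_q$ are distinct segments of one chain and all their stations have $\theta_k\ge1$, then $\sum_j\sigma_{S_j}\le\Gamma+1$.*

*Proof.* Let $\nu_k$ be the probability measure with distribution function $\mathbf 1_{\{z\ge\theta_k\}}\,z/(\beta_k+z)$. Then

$$
\ln\frac{\beta_k+\lambda}{\beta_k+\theta_k}
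\le\int_0^\lambda\nu_k((0,z])\,\frac{dz}z
=\int\max\{0,\ln(\lambda/z)\}\,d\nu_k(z).\tag{14}
$$

By part 3 of Lemma 3, any sum $\nu$ of these measures over distinct stations of one chain satisfies

$$
\nu((0,z])\le\min\{z,n\}.\tag{15}
$$

Summing (14) over $S$ gives $\Psi_S(\lambda)\le\lambda$, which is the first claim.

For the second claim, let $\nu$ be the sum over $S_1\cup\dots\cup S_q$, and let $\phi=\max\{0,\max_j\ell_{\lambda_{S_j}}\}$. By (14), $\sum_j\sigma_{S_j}\le\int\phi\,d\nu$. The measure $\nu$ is supported on $[1,\infty)$. By (15), its distribution function is at most that of a unit atom at $1$ plus Lebesgue measure on $[1,n]$. Since $\phi$ is nonnegative and nonincreasing,

$$
\int\phi\,d\nu\le\phi(1)+\int_1^n\phi\le\frac1e+\Gamma .
$$

The last step applies Lemma 1 on $[1,\min\{n,\max_j\lambda_{S_j}\}]$, repeating numbers if necessary to obtain $m+1$ of them. ∎

**Theorem 2.** *Every network in $\mathcal N(m,n)$, with any initial data, satisfies*

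$$
y((m+1)s)\ge\underline y(s)\qquad(s>0).\tag{16}
$$

*There is also a universal sequence $\varepsilon_n\to0$ such that, for all sufficiently large $n$ and all $m$,*

$$
y\big((1+\varepsilon_n)\Gamma s\big)\ge(1-\varepsilon_n)\,\underline y(s)\qquad(s>0).\tag{17}
$$

*Proof.* Take $L_b=\mathbf 1_{\{Z_b\le s\}}/\mathsf P(Z_b\le s)$. Under $\mathsf Q$, every head has $W_b\le ms$ almost surely. Also, $F_b(s)$ is at most the product of $\mathsf P(Z_{b'}\le s)$ over the heads $b'$ strictly downstream of $b$. Hence $\Lambda_bF_b(s)\le1$, and Lemma 2 proves (16).

If $m+1<\sqrt{\ln n}$, then $\Gamma\ge(m+1)\gamma(\sqrt{\ln n})$, so (17) follows from (16). Assume from now on that $m+1\ge\sqrt{\ln n}$. Then

$$
\Gamma\ge\sqrt{\ln n}\;\gamma(\sqrt{\ln n})=(1-o(1))\sqrt{\ln n}.\tag{18}
$$

Put $\delta=1/\ln n$ and $\Theta=\ln^3n$, and choose the time unit so that $s=1-\delta$.

**Change of measure.** Call a segment *low* if all its stations have $\theta_k\le\Theta$, and *high* otherwise. By Lemma 3, the low segments of a chain come first. All stations in high segments other than the first have $\theta_k>\Theta$.

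Set $\mu_k=\theta_k$ in a low segment, and $\mu_k=\lambda_S/(1+\delta)$ in a high segment $S$. Take

$$
L_b=\prod_{k\in S_b}(1+\mu_k/\beta_k)e^{-\mu_kH_k}.
$$

Under $\mathsf Q$, the $H_k$ in the segments are independent exponentials with means $\bar H_k=(\beta_k+\mu_k)^{-1}$.

**The likelihood ratio.** Let $M_b=\Lambda_bF_b(1)$, so that $M_0=1$. By part 1 of Lemma 3, each child $c$ of $b$ satisfies $M_c=M_b\xi_b$, where

$$
\xi_b=\prod_{k\in S_b}\frac{\beta_k+\mu_k}{\beta_k+\theta_k}\,e^{-\mu_kH_k}.
$$

For a low segment, $\xi_b\le1$. For a high segment $S$, write $\mu=\lambda_S/(1+\delta)$. Since $\Psi_S(\mu)\le\sigma_S\mu$ and $\Psi_S(\lambda_S)=\sigma_S\lambda_S$,

$$
\mathsf E_{\mathsf Q}\,\xi_b^\delta=\exp\big((1+\delta)\Psi_S(\mu)-\Psi_S(\lambda_S)\big)\le1 .
$$

Thus $M_b^\delta$, followed along the walk and kept constant after its end, is a nonnegative $\mathsf Q$-supermartingale. By the maximal inequality, all visited heads satisfy $M_b\le e^{\delta\Theta}$, except with probability at most $e^{-\delta^2\Theta}=1/n$.

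Outside this exceptional event, the second inequality in (12) holds at every visited head $b$. Indeed, if all segments downstream of $b$ are low, then $\Lambda_bF_b(s)\le M_b\le1$. Otherwise the owner of $b$ has $\theta_k>\Theta$, and part 2 of Lemma 3 gives $\Lambda_bF_b(s)\le e^{-\delta\Theta}M_b\le1$.

**The duration.** Fix a chain. Each term in part 3 of Lemma 3 is at most $\min\{1,1/z\}$. Hence the sum of the $\bar H_k$ over the low segments is at most

$$
\begin{aligned}
\sum_{\theta_k\le\Theta}\frac1{\beta_k+\theta_k}
&=\sum_{\theta_k\le\Theta}\frac1{\beta_k+\Theta}
+\int_0^\Theta\sum_{\theta_k\le z}\frac{dz}{(\beta_k+z)^2}\\
&\le1+\int_0^\Theta\min\{1,1/z\}\,dz=2+\ln\Theta .
\end{aligned}
$$

For a high segment,

$$
\sum_{k\in S}\bar H_k=\Psi_S'(\mu)\le(1+\delta)\Psi_S'(\lambda_S)=(1+\delta)\sigma_S .
$$

Apply the first claim of Lemma 4 to the first high segment, and the second claim to the remaining ones. On every chain, the sum of the $\bar H_k$ over all segments is then at most

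$$
V=2+\ln\Theta+(1+\delta)(\Gamma+2).
$$

Moreover, each $\bar H_k$ is at most $2$. For low segments this follows from part 3 of Lemma 3, and for high segments from $\sigma_S\le1$.

The sum of $H_k-\bar H_k$ over the segments crossed by the walk is the final value of a centered $\mathsf Q$-martingale. Its variance is $\mathsf E_{\mathsf Q}\sum\bar H_k^2\le2V$. By Chebyshev's inequality, the last visited head has $W_b\le V+V^{2/3}$, except with probability at most $2V^{-1/3}$. The same bound then holds at all earlier heads.

Lemma 2, applied with $t=1+V+V^{2/3}$, gives

$$
y(1+V+V^{2/3})\ge\left(1-\frac1n-2V^{-1/3}\right)\underline y(1-\delta).
$$

By (5), $V=\Gamma+O(\ln\ln n)$. By (18), it follows that $V\to\infty$ and $t/s=(1+o(1))\Gamma$, uniformly. Monotonicity of $y$ proves (17). ∎

Combining the two bounds gives our main result.

**Theorem 3.** *For all $m\ge0$ and $n\ge1$, $\kappa(m,n)\le m+1$. Moreover, uniformly in $m$ as $n\to\infty$,*

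$$
\kappa(m,n)=(1+o(1))\,\Gamma(m,n).
$$

*In particular, $\kappa(m,n)\to m+1$ for fixed $m$, and $\kappa(n,n)\sim(\ln n)/e$.*

*Proof.* Suppose that $y(\alpha s)\ge c\,\underline y(s)$ for all $s>0$, where $\alpha\ge1\ge c>0$. If every chain survives $(\alpha\bar d/c,T)$, then $y(0)=x_0(0)>0$ and

$$
y(t)\ge c\,\underline y(t/\alpha)>\bar dt\qquad(0<t\le T).
$$

Thus (3) holds with $\kappa=\alpha/c$. Both upper bounds follow from Theorem 2, after enlarging $\varepsilon_n$ if necessary so that $(1+\varepsilon_n)\Gamma\ge1$.

For the lower bound, use Theorem 1 with $u_{\max}=1/n$ and $\bar d=(1+3/n)/t_*>u_{\max}$. Every chain survives $(1,T)$, but the network does not survive $(\bar d,T)$. Hence $\kappa(m,n)\ge1/\bar d=(1-o(1))\Gamma$. The two special cases follow from $\gamma(\infty)=1$ and $\gamma'(0)=1/e$. ∎

## IV. Consequences for control design

Theorem 3 provides a design rule valid at every depth. If each chain is sized for demand $(m+1)\bar d$, the maximum-flow policy sustains $\bar d$ in the network over the same horizon. We now show that the asymptotic loss cannot be avoided by a better use of the chains, or by redistributing the reserves.

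### A. Tests based on the chains alone

**Corollary 1.** *Let $m\ge1$, $T\ge n$, and $u_{\max}\le1/n$, with $n$ sufficiently large. Two networks in $\mathcal N(m,n+1)$ have the same list of chains, including all rates, delays, and initial data, but the first survives $(1,T)$ and the second does not survive $((1+3/n)/t_*,T)$.*

*Proof.* Start from the network of Theorem 1. Introduce a final station with rate $\hat\beta$ and delay $\hat\tau$, where $\hat\tau+1/\hat\beta<1/n$. Its buffers and its flow history are initially zero.

For the second network, insert this station just before the retailer. This can only decrease $y$, so the failure follows from (6).

For the first network, give the final station one input buffer for each original chain. Feed each buffer by a separate copy of that chain, without its retailer. The two lists of chains are then identical. By (6), the final station satisfies $U(v)\ge v+1/n-x_0(0)$ for $0\le v\le T$, and this also holds trivially for $v<0$. Equation (4) gives

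$$
y(t)\ge t+\frac1n-\hat\tau-\frac1{\hat\beta}>t\qquad(0\le t\le T).\qquad∎
$$

A valid certificate that uses only the list of chains must treat the two networks alike. It therefore understates the sustainable demand of the first by a factor of at least $(1-o(1))\Gamma$.

### B. Optimal inventory level selection

In this subsection, assume that $u_{\max}=0$ and that all flow histories vanish. Fix $(\bar d,T)$ and weights $h_b>0$. Let $J$ be the infimum of $\sum_bh_bx_b(0)^2$ over inventories with which the network survives. Let $J_{\rm ch}$ be the infimum over inventories with which every chain survives. The latter is the unsampled version of the program in [1], with constraints imposed on every chain.

**Corollary 2.** *Under these assumptions, $J_{\rm ch}\le J\le\kappa(m,n)^2J_{\rm ch}$ on $\mathcal N(m,n)$. The supremum of $J/J_{\rm ch}$ over networks in this class, weights, and shocks is $(1+o(1))\Gamma^2$.*

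*Proof.* The first inequality follows from $y\le\underline y$. The functions $y_P$ are linear in the initial inventories. Hence inventories that are feasible for all chains become feasible for the network after multiplication by any $\kappa>\kappa(m,n)$. This proves the second inequality.

For sharpness, take the network of Theorem 1 with $\bar d=1$. Give weight $1$ to the retailer and to every internal buffer. Give weight $n^{-3/2}X_k^{-2}$ to the external buffer of station $k$. The inventories $\mathbf x^\circ$ show that

$$
J_{\rm ch}\le(1+2/n)^2+n^{-1/2}.
$$

Now consider inventories of cost at most $\sqrt n$ with which the network survives. Each external buffer holds at most $nX_k$, and the Cauchy–Schwarz inequality gives $\zeta_1\le n^{3/4}$. By (10) and $T\ge n$,

$$
t_*<y(t_*)\le x_0(0)+2n^{-1/4}.
$$

Therefore $J\ge\min\{\sqrt n,(t_*-2n^{-1/4})^2\}=(1-o(1))\Gamma^2$. ∎

## V. Illustrative example

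The failure of the chain conditions is already visible with two stations. Let the retailer hold $0.26$, let $\bar d=1$, and let the flow histories vanish. Station $1$ has an external buffer holding $0.9/\beta$ and an empty buffer supplied by station $2$. The external buffer of station $2$ holds $2/\beta^2$.

As $\beta$, $\tau$, and $u_{\max}$ tend to zero, (4) shows that the two chain responses converge, uniformly on bounded intervals, to

$$
0.26+0.9t\qquad\text{and}\qquad0.26+t^2 .
$$

The first meets the cumulative demand $t$ at time $2.6$, and the second never does. The network response converges to

$$
0.26+\int_0^t\min\{0.9,2v\}\,dv,
$$

which meets it at time $0.575$. The network thus lasts less than a quarter as long as its weakest chain, because the limiting component changes during the shock.

## VI. Conclusions

For constant shocks in assembly trees, the serial conditions of [1] must be applied with a safety factor. We proved that $m+1$ always suffices, and that the optimal factor is asymptotic to $\Gamma(m,n)$ as the depth grows, uniformly in the number of assembly stations per chain. The same quantity limits every test based on the chains alone. Without external production or initial goods in transit, its square is asymptotically the worst-case error in holding cost.

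These are worst-case results: the extremal networks use slow release and component stocks that grow factorially with distance from the retailer. The exact factor at small depth, its dependence on a bound on stock ratios, and networks with shared components remain open.

## References

[1] L. Giordano, F. Lo Iudice, J. M. Olm, and M. Coraggio, "Survivability guarantees for delayed serial supply chains under demand shocks," arXiv:2611.16951, 2026.

[2] D. Simchi-Levi et al., "Identifying risks and mitigating disruptions in the automotive supply chain," *Interfaces*, vol. 45, no. 5, pp. 375–390, 2015.

[3] K. Rosling, "Optimal inventory policies for assembly systems under random demands," *Operations Research*, vol. 37, no. 4, pp. 565–579, 1989.

[4] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[5] M. Silva, J. Júlvez, C. Mahulea, and C. R. Vázquez, "On fluidization of discrete event models: observation and control of continuous Petri nets," *Discrete Event Dynamic Systems*, vol. 21, pp. 427–497, 2011.

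[6] G. Cohen, S. Gaubert, and J.-P. Quadrat, "Asymptotic throughput of continuous timed Petri nets," in *Proc. 34th IEEE Conference on Decision and Control*, 1995.

[7] X. Allamigeon, M. Boyet, and S. Gaubert, "Piecewise affine dynamical models of Petri nets – application to emergency call centers," *Fundamenta Informaticae*, 2021, arXiv:2004.09483.

[8] N. Bansal and V. Nagarajan, "On the adaptivity gap of stochastic orienteering," *Mathematical Programming*, vol. 154, 2015, arXiv:1311.3623.

[9] J. F. C. Kingman, "The first birth problem for an age-dependent branching process," *Annals of Probability*, vol. 3, no. 5, pp. 790–801, 1975.

[10] M. Fang and O. Zeitouni, "Branching random walks in time inhomogeneous environments," *Electronic Journal of Probability*, vol. 17, 2012, arXiv:1112.1113.

[11] M. Fidler and Y. Jiang, "Non-asymptotic delay bounds for (k,l) fork-join systems and multi-stage fork-join networks," in *Proc. IEEE INFOCOM*, 2016, arXiv:1512.08354.

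[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, pp. 335–343, 1973.
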